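# When Extra Samples Can Be Trusted: A Square-Root Law for Planning in MDPs with Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Training in a Markov decision process is often declared complete once every state-action pair has been tried *at least* $N$ times. The sharpest guarantees for the policy computed from the estimated model assume that each pair was tried *exactly* $N$ times. We determine what the difference costs. With $|S|$ states and effective horizon $H$, the smallest $N$ that makes this policy $\epsilon$-optimal under every exploration method is, up to logarithmic factors,

$$\frac{H^3}{\epsilon^2}+\min\left\{\frac{H^2\sqrt{|S|}}{\epsilon},\ \frac{H^5}{\epsilon^2}\right\}.$$

The upper bound replaces the linear dependence on $|S|$ in earlier analyses of adaptive data by a square root. It is matched by an exploration method that ignores rewards and leaves every transition estimate unbiased. We also determine the worst-case effect of solving the estimated model approximately. Up to logarithmic factors, planning error is amplified by $\min\{H,1+H|S|/N\}$, whether or not the data are adaptive.

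---

An agent that learns a model before deployment needs a rule for deciding that it has seen enough. Ideally the rule should not depend on how the data were gathered, since a clinician or a robot may choose each experiment in light of earlier ones. Brunskill (2010) analyzed such a rule, building on Even-Dar, Mannor and Mansour (2006). Her theorem requires at least $N$ samples of each state-action pair, and her criterion can accompany any exploration method. With $H=1/(1-\gamma)$ and a gap $g$ between the best and second-best action values, her $N$ is of order $|S|H^4/g^2$. When actions are nearly tied, her algorithm instead stops once the value estimates are accurate, and one must ask how good the returned policy is.

Later work removed the factor $|S|$ and one factor of $H$, assuming exactly $N$ samples per pair. Azar, Munos and Kappen (2013) showed that $\tilde O(H^3/\epsilon^2)$ samples give an $\epsilon$-optimal policy when $\epsilon\le\sqrt{H/|S|}$. Agarwal, Kakade and Yang (2020) extended this to $\epsilon\le\sqrt H$, with an additional loss $9H\eta$ if the estimated model is solved to accuracy $\eta$. Zurek and Chen (2026) cover all $\epsilon$, with the optimal logarithm, for $\eta\le H/N$. The last two analyses use the independence of different rows of the estimated model, which fails when the data determine the sample counts.

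Analyses that allow such counts typically carry a correction term linear in $|S|$ (Azar, Osband and Munos 2017; Madhow et al. 2023). Zhang et al. (2024) avoid it for a particular algorithm that estimates its model from doubling batches. Madhow et al., working with a finite horizon, observe that keeping only the first $N$ samples of each pair restores the optimal rate, and they conjecture that discarding data is unnecessary.

We ask what the words "at least" cost when the planner uses all of its samples. We show that, up to logarithmic factors and the trivial cap $H$, the worst-case loss of a policy that is $\eta$-optimal in the estimated model is

$$\sqrt{\frac{H^3}{N}}\,\min\left\{H,\,1+\sqrt{\frac{H|S|}{N}}\right\}\;+\;\eta\,\min\left\{H,\,1+\frac{H|S|}{N}\right\}.$$

If the counts are fixed in advance, the first minimum is replaced by 1 and the second term is unchanged.

## Background

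An MDP is a tuple $\langle S,A,T,R,\gamma\rangle$ with finite state and action sets, transition distributions $T_{s,a}$, and deterministic rewards $R(s,a)\in[0,1]$. We assume $\gamma\in[1/2,1)$. Policies are deterministic and stationary. We write $V$ and $Q$ for the optimal values, $V^\pi$ for the value of $\pi$, and $\|\cdot\|$ for the maximum norm. The *loss* of $\pi$ is $\|V-V^\pi\|$.

As in Madhow et al. (2023), give each pair $(s,a)$ its own infinite sequence of independent draws from $T_{s,a}$. Trying the pair reveals the next draw. Let $T^m_{s,a}$ be the empirical distribution of the first $m$ draws. Every exploration method produces an estimated model $\tilde T_{s,a}=T_{s,a}^{n_{s,a}}$ for some counts $n_{s,a}$. We consider two choices for the set $I_{s,a}$ of admissible counts.

- **Fixed counts:** $I_{s,a}$ contains one nonrandom integer, which is at least $N$.
- **Adaptive counts:** $I_{s,a}=\{N,N+1,\dots\}$, and the counts may depend on the data in any way.

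Let $\tilde V$ and $\tilde V^\pi$ be the optimal value and the value of $\pi$ in the estimated model. We call $\pi$ an *$\eta$-plan* if $\tilde V^\pi\ge\tilde V-\eta$ at every state. A 0-plan is a *plug-in policy*.

For $\delta\in(0,1)$ define

$$L=\ln\frac{20|S|^2|A|N}{\delta},\qquad \kappa=\frac{HL}{N},\qquad \Delta=7H\sqrt\kappa .$$

Our upper bounds are trivial if $\kappa>1$, so we assume $\kappa\le1$ when proving them. The symbol $\lesssim$ hides only absolute constants.

For $f:S\to\mathbb R$, let $\sigma_{s,a}(f)$ be its standard deviation under $T_{s,a}$, and let

$$\mathrm{err}_{s,a}(f)=\sup_{m\ge N}\left|(T^m_{s,a}-T_{s,a})f\right|.$$

Both are seminorms, bounded by $\|f\|$ and $2\|f\|$ respectively. For fixed $f$ and $z>0$, with probability at least $1-2e^{-z}$,

$$\mathrm{err}_{s,a}(f)\le\sigma_{s,a}(f)\sqrt{2z/N}+\|f\|z/N. \tag{1}$$

This is a maximal form of Bernstein's inequality. To see it, note that the log moment generating function of $\pm(f-T_{s,a}f)$ is at most $\psi(\lambda)=\lambda^2\sigma_{s,a}^2(f)/(2-2\lambda\|f\|)$ for $0<\lambda<1/\|f\|$. By Ville's inequality, except with probability $e^{-z}$, all its sample means with $m\ge N$ are at most $(\psi(\lambda)+z/N)/\lambda$. Choosing the best $\lambda$ gives Equation 1.

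Set $\alpha=\sqrt\kappa/(2H)$, $V_\pm=V\pm\alpha V^2$ and $\omega_{s,a}(y)=T_{s,a}(y)+L/(N|S|)$. Let $\mathcal G$ be the event that Equation 1 holds with $z=L$, at every pair, for $V$, $V_+$, $V_-$, $1/\omega_{s,a}$ and the indicator of each state. A union bound gives $\Pr(\mathcal G)\ge1-\delta/2$.

## Bounding the Value Error

We will compare $\tilde V$ with functions that do not depend on the realized counts. Define the robust Bellman operator (Iyengar 2005) in which every count is chosen as unfavorably as possible:

$$(\mathcal Bf)(s)=\max_a\Big[R(s,a)+\gamma\inf_{m\in I_{s,a}}T^m_{s,a}f\Big].$$

For $K\subseteq S$ and $w:K\to[0,2H]$, the *pinned value* $W[K,w]$ is the function $W$ satisfying $W=w$ on $K$ and $W=\mathcal BW$ outside $K$. It is the unique fixed point of a monotone $\gamma$-contraction, and it has three properties.

- **(P1)** It takes values in $[0,2H]$ and is 1-Lipschitz in $w$.
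- **(P2)** For fixed $K$ and $w$, it depends only on the draws at states outside $K$.
- **(P3)** Pinning further states at their current values does not change it.

Write $W_0$ for the pinned value with $K$ empty. The first lemma is a form of the value bound of Azar, Munos and Kappen (2013) that holds for all counts at once.

**Lemma 1.** *On $\mathcal G$, for all admissible counts and all $K$, the function $W=W[K,\tilde V|_K]$ satisfies $W\ge\mathcal BW$ and*

$$V-\Delta\le W_0\le W\le\tilde V\le V+\Delta .$$

*Proof.* Fix a pair, drop its subscripts, and let $\sigma=\sigma(V)$. The maps $v\mapsto v\pm\alpha v^2$ are nondecreasing and 2-Lipschitz on $[0,H]$, so

$$\mathrm{err}(V_\pm)\le2\sigma\sqrt{2L/N}+\tfrac32\kappa\le\alpha\sigma^2+\frac{2L}{\alpha N}+\tfrac32\kappa\le\alpha\sigma^2+6\sqrt\kappa .$$

Also $TV_\pm=TV\pm\alpha(TV)^2\pm\alpha\sigma^2$, and $Q^2-\gamma(TV)^2\le Q^2-(\gamma TV)^2\le2H$. Hence, for every $m\ge N$,

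$$R+\gamma T^mV_-\le Q-\alpha Q^2+7\sqrt\kappa,\qquad R+\gamma T^mV_+\ge Q+\alpha Q^2-7\sqrt\kappa .$$

Maximizing over actions shows that the estimated Bellman operator maps $V_-$ to at most $V_-+7\sqrt\kappa$, and that $\mathcal BV_+\ge V_+-7\sqrt\kappa$. Iterating gives $\tilde V\le V_-+\Delta\le V+\Delta$ and $W_0\ge V_+-\Delta\ge V-\Delta$.

Since $\mathcal B\tilde V\le\tilde V$, we have $W_0\le\tilde V$. The operator defining $W$ therefore preserves the set of functions between $W_0$ and $\tilde V$, so $W$ lies in this set. Finally, on $K$ we have $W=\tilde V\ge\mathcal B\tilde V\ge\mathcal BW$. $\square$

Adaptivity therefore does no harm to the worst-case accuracy of the values. Any harm to the policy must come from repeatedly choosing among nearly tied actions.

## Bounding the Transition Model Error

We need two bounds for functions that depend on the data. The first holds for all functions.

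**Lemma 2.** *On $\mathcal G$, for every pair and every $f$,*

$$\mathrm{err}_{s,a}(f)\le\sqrt{12|S|L/N}\,\Big(\sigma_{s,a}(f)+2\|f\|\sqrt{L/N}\Big).$$

*Proof.* Write $p=T_{s,a}$, $\hat p=T^m_{s,a}$ with $m\ge N$, $\omega=\omega_{s,a}$, $\ell=L/N$ and $t_y=|\hat p(y)-p(y)|$. From $t_y\le\sqrt{2p(y)\ell}+\ell$ we get $t_y^2\le t_y^2/2+p(y)\ell+t_y\ell$. Therefore $t_y^2\le2\ell(2p(y)+\hat p(y))$.

Under $p$, the function $1/\omega$ has mean at most $|S|$, maximum at most $|S|/\ell$, and variance at most $|S|^2/\ell$. On $\mathcal G$ its mean under $\hat p$ is thus at most $4|S|$. It follows that $\sum_yt_y^2/\omega(y)\le12|S|\ell$. The Cauchy–Schwarz inequality finishes the proof, since $\sum_y\omega(y)(f(y)-pf)^2\le\sigma_{s,a}^2(f)+4\ell\|f\|^2$. $\square$

The second bound says that a function described by $k$ pinned values can overfit the data by a total of about $k$, which is shared among all states. It extends the absorbing-state argument of Agarwal, Kakade and Yang (2020) from one state to sets of states. The sorting step is borrowed from sparse recovery (Candès, Romberg and Tao 2006). Given a policy $\pi$, the subscript $s$ abbreviates $(s,\pi(s))$.

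**Lemma 3.** *With probability at least $1-\delta/2$, the following holds simultaneously for all choices. Let $k\ge1$ be an integer, let $|K|\le k$, and suppose that $f=W[K,w]-V$ has $\|f\|\le2\Delta$. Let $\pi$ be a policy, and let $0\le\nu(s)\le\bar\nu$ be weights with sum at most $H$. Then*

$$\sum_s\nu(s)\,\mathrm{err}_s(f)\le\sqrt{2\lambda\sum_s\nu(s)\sigma_s^2(f)}+7\lambda\Delta,\qquad\text{where }\lambda=\frac{10L(k\bar\nu+H)}{N}.$$

*Proof.* Consider the grid of multiples of $\Delta/N$ in $[0,2H]$. It has at most $2N^2$ points because $\kappa\ge1/N$. Fix a set $B$ of $j\ge1$ states, an action at each of them, and grid values $w'$ on $B$. Put $f'=W[B,w']-V$. For $s\in B$, let $Z_s$ be the least $z\ge0$ for which Equation 1 holds for $f'$ at $s$ and its chosen action.

Condition on the draws outside $B$. By (P2), $f'$ is then fixed, so the $Z_s$ are independent and $\Pr(Z_s>z)\le2e^{-z}$. Thus $\mathbb Ee^{Z_s/2}\le3$, and

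$$\Pr\Big(\sum_{s\in B}Z_s>4jL\Big)\le3^je^{-2jL}.$$

There are at most $(2|S||A|N^2)^j$ choices of size $j$. The probability that any choice violates this bound on $\sum Z_s$ is therefore at most $\sum_{j\ge1}(\delta/4)^j\le\delta/2$. Assume that none does.

Given $f$, $\pi$ and $\nu$, sort the states by decreasing weight. Cut the list into blocks $B_1,B_2,\dots$ of size $k$, the last possibly smaller. By (P3), $f+V$ is a pinned value on $K\cup B_i$, which has at most $2k$ states. Round these pinned values down to the grid. By (P1), this gives $f'$ with $\|f-f'\|\le\Delta/N$. For $s\in B_i$ set $z_s=Z_s+1$, using this $f'$ and the actions of $\pi$. Then $\sum_{s\in B_i}z_s\le10kL$, and

$$\mathrm{err}_s(f)\le\Big(\sigma_s(f)+\frac\Delta N\Big)\sqrt{\frac{2z_s}N}+\frac{3\Delta z_s}N+\frac{2\Delta}N\le\sigma_s(f)\sqrt{\frac{2z_s}N}+\frac{7\Delta z_s}N .$$

For $i\ge2$, every weight in $B_i$ is at most the average weight in $B_{i-1}$. Hence $\sum_s\nu(s)z_s\le10kL(\bar\nu+H/k)=\lambda N$. Multiply the last display by $\nu(s)$, sum, and apply Cauchy–Schwarz. $\square$

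## Convergence to Near-Optimal

Fix a policy $\pi$ and a start state $s_0$. Let $\mu(s)$ be the expected discounted number of visits to $s$ in the true MDP. Then $\sum_s\mu(s)=H$, and every $f$ satisfies

$$\sum_s\mu(s)\big(f(s)-\gamma T_sf\big)=f(s_0). \tag{2}$$

Define the accumulated error and the accumulated drift,

$$\mathcal E(f)=\sum_s\mu(s)\,\mathrm{err}_s(f),\qquad D(f)=\sum_s\mu(s)\,|f(s)-\gamma T_sf|.$$

Both are seminorms. Equation 2 and the identity $|x|=2x^+-x$ show that, for any nonnegative function $b$,

$$f(s)\le\gamma T_sf+b(s)\ \text{ for all }s\quad\Longrightarrow\quad D(f)\le2\sum_s\mu(s)b(s)+\|f\|. \tag{3}$$

Applying Equation 2 to $f^2$ gives a version of the total variance bound of Azar, Munos and Kappen (2013):

$$\sum_s\mu(s)\sigma_s^2(f)\le\frac1\gamma\sum_s\mu(s)\big(f(s)^2-(\gamma T_sf)^2\big)\le4\|f\|D(f). \tag{4}$$

Since $V(s)\ge\gamma T_sV$, we have $D(V)=V(s_0)\le H$. On $\mathcal G$, Cauchy–Schwarz together with Equation 1 and Lemma 2 then gives, for every $f$,

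$$\mathcal E(V)\le\sqrt{8\kappa}\,H+\kappa H\le\Delta,\qquad \mathcal E(f)\lesssim\sqrt{\kappa|S|\,\|f\|D(f)}+\kappa\sqrt{|S|}\,\|f\|. \tag{5}$$

Applied directly to $\tilde V-V$, Equation 5 leads to a loss of order $\Delta(1+\kappa|S|)$. To obtain a square root, we pin the most visited states, of which there are at most $\sqrt{|S|}$. The pinned part of the value error has few degrees of freedom. The remainder has small drift, because it can gain error only at rarely visited states.

**Theorem 1.** *With probability at least $1-\delta$, for all admissible counts, all $\eta\ge0$ and every $\eta$-plan $\pi$,*

$$\|V-V^\pi\|\lesssim\Delta\min\big\{H,\,1+\sqrt{\kappa|S|}\big\}+\eta\min\{H,\,1+\kappa|S|\}.$$

*For fixed counts, the first term can be replaced by $\Delta$.*

*Proof.* Work on $\mathcal G$ and the event of Lemma 3. The rest of the argument is deterministic. Fix the counts, $\pi$ and $s_0$. Write $U=\tilde V^\pi$ and $Y=\eta\min\{H,1+\kappa|S|\}$.

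Lemma 1 gives $\|U-V\|\le\Delta+\eta$. Equation 2 gives $U(s_0)-V^\pi(s_0)=\gamma\sum_s\mu(s)(\tilde T_s-T_s)U\le\mathcal E(U)$. Hence

$$V(s_0)-V^\pi(s_0)\le2\Delta+\eta+\mathcal E(U-V). \tag{6}$$

Consider adaptive counts first. The right side of Equation 6 is $O(H\Delta+H\eta)$, which proves the claim if $1+\sqrt{\kappa|S|}\ge H$. Otherwise the claim is trivial when $\kappa\sqrt{|S|}>1$, because $\Delta\sqrt{\kappa|S|}=7H\kappa\sqrt{|S|}$. We may therefore assume $\kappa\sqrt{|S|}\le1$, and it suffices to bound the loss by a constant times $\Delta(1+\sqrt{\kappa|S|})+Y$.

*Step 1: decomposition.* Let $K=\{s:\mu(s)>H/\sqrt{|S|}\}$, so that $|K|\le\lfloor\sqrt{|S|}\rfloor$. Put $W=W[K,\tilde V|_K]$ and

$$h=W-V,\qquad d=(U-W)^+,\qquad u=(W-U)^+ .$$

Then $U-V=h+d-u$. By Lemma 1, $\|h\|\le\Delta$, $\|d\|\le2\Delta$ and $\|u\|\le\eta$. Moreover $d=0$ on $K$. Define

$$X=\Delta+\eta+\mathcal E(h)+\mathcal E(d)+\mathcal E(u).$$

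The right side of Equation 6 is at most $2X$, and both $\mathcal E(U)$ and $\mathcal E(W)$ are at most $X$.

*Step 2: crude drift bounds.* Write $R_s=R(s,\pi(s))$. We have $U(s)=R_s+\gamma\tilde T_sU$, $V(s)\ge R_s+\gamma T_sV$ and $W\ge\mathcal BW$. At every state, therefore,

$$(U-V)(s)\le\gamma T_s(U-V)+\mathrm{err}_s(U),$$

$$(U-W)(s)\le\gamma T_s(U-W)+\mathrm{err}_s(U)+\mathrm{err}_s(W).$$

By Equation 3, $D(U-V)\lesssim X$ and $D(U-W)\lesssim X$. The triangle inequality gives $D(h)\lesssim X$.

*Step 3: three uses of Lemma 3.* Let $\mathcal E'$ be the part of $\mathcal E$ contributed by states outside $K$. Apply Lemma 3 to $h$ with $k=\lfloor\sqrt{|S|}\rfloor$. The weights $\mu$, with $\bar\nu=H$, give $\lambda\le20$. The weights $\mu\mathbf 1_{S\setminus K}$, with $\bar\nu=H/\sqrt{|S|}$, give $\lambda\le20\kappa$. By Equation 4 and Step 2,

$$\mathcal E(h)\lesssim\Delta+\sqrt{\Delta X},\qquad \mathcal E'(h)\lesssim\Delta+\sqrt{\kappa\Delta X}. \tag{7}$$

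The function $V+d$ takes values in $[0,2H]$, so it is a pinned value with all states pinned. Apply Lemma 3 to $d$ with $k=|S|$ and weights $\mu\mathbf 1_{S\setminus K}$. Again $\lambda\le20$, so

$$\mathcal E'(d)\lesssim\Delta+\sqrt{\Delta D(d)}. \tag{8}$$

*Step 4: the drift of $d$ is small.* From $W\ge\mathcal BW$ we get $W(s)\ge R_s+\gamma\tilde T_sW-2\,\mathrm{err}_s(W)$. Thus $(U-W)(s)\le\gamma\tilde T_sd+2\,\mathrm{err}_s(W)$. The right side is nonnegative, so

$$d(s)\le\gamma T_sd+\mathrm{err}_s(d)+2\,\mathrm{err}_s(V)+2\,\mathrm{err}_s(h).$$

On $K$ the error terms can be omitted, since there $d(s)=0\le\gamma T_sd$. Equations 3, 5, 7 and 8 now give

$$D(d)\lesssim\Delta+\mathcal E'(h)+\mathcal E'(d)\lesssim\Delta+\sqrt{\kappa\Delta X}+\sqrt{\Delta D(d)}.$$

Solving for $D(d)$ yields $D(d)\lesssim\Delta+\kappa X$. Since $u=d-(U-W)$, we also get $D(u)\lesssim X$.

*Step 5: solving for $X$.* By Equation 5 and $\kappa^2|S|\le1$,

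$$\mathcal E(d)\lesssim\sqrt{\kappa|S|\Delta(\Delta+\kappa X)}+\Delta\le\Delta\big(1+\sqrt{\kappa|S|}\big)+\sqrt{\Delta X}.$$

For $u$, use Equation 5 if $1+\kappa|S|\le H$, and use $\mathcal E(u)\le2H\eta$ otherwise. In both cases $\mathcal E(u)\lesssim Y+\sqrt{YX}$. Combining these bounds with Equation 7,

$$X\lesssim\Delta\big(1+\sqrt{\kappa|S|}\big)+Y+\sqrt{(\Delta+Y)X}.$$

Solving for $X$ proves the adaptive bound.

For fixed counts, take $K$ empty and make no assumption on $\kappa\sqrt{|S|}$. Now $W=\tilde V$ and $d=0$, so Step 2 gives $D(h)\lesssim X$ and $D(u)\lesssim X$. Lemma 3 with $k=1$ gives $\mathcal E(h)\lesssim\Delta+\sqrt{\Delta X}$, and the bound on $\mathcal E(u)$ is unchanged. Hence $X\lesssim\Delta+Y$. $\square$

Applying the theorem with failure probability $\delta/(N(N+1))$ for each $N$ makes it valid at all times. It can then serve as a halting criterion for any exploration method, with $N$ the smallest current count.

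## Sample Bounds

We now give three problems which show that every term of Theorem 1 is needed. Write $\tau=\sqrt{H^3/N}$. Throughout this section $|S|\ge4$, $|A|\ge2$ and $N\ge C_0H$, where $C_0$ is a large absolute constant. Unused states are absorbing, and unused actions duplicate existing ones.

The exploration method gives extra attention to states that it has not yet learned to reach.

**Algorithm 1: ResampleUnreached**

1. Sample every state-action pair $N$ times.
2. Find the states that cannot be reached from the start state along observed transitions.
3. Sample every action at those states $N$ more times.

Whether a state is reachable does not depend on its own outgoing transitions. Each count is therefore independent of the draws that it counts, and every $\tilde T_{s,a}$ is unbiased. The effect below is thus different from the known bias of adaptively sampled means (Shin, Ramdas and Rinaldo 2019).

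**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all such $|S|$, $|A|$, $H$ and $N$, there is an MDP in which, after Algorithm 1 and with probability at least $1/3$, every plug-in policy has loss at least*

$$c\min\left\{H,\ \tau\min\Big\{H,\ 1+\sqrt{\tfrac{H|S|}{N\ln H}}\Big\}\right\}.$$

*With exactly $N$ samples per pair, the same statement holds with the bound $c\tau$.*

*Proof.* We use rewards in $[-1,1]$. Mapping them to $[0,1]$ halves all losses.

*The Gamble problem.* This is a variant of the hard instance of Azar, Munos and Kappen (2013). A gamble is a state with two actions of reward 0. *Quit* leads to an absorbing state with reward 0. *Play* leads to absorbing states with rewards $+1$ and $-1$, each with probability $1/(2H)$, and otherwise stays in place. Every policy has true value 0 at a gamble.

Let $\hat p_\pm$ be the observed frequencies of the two outcomes in $n\in\{N,2N\}$ samples. The estimated value $G_n$ of playing satisfies

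$$\frac{G_n}{\tau}=\frac{\gamma\,\xi_n}{1+\gamma H(\hat p_++\hat p_-)},\qquad \xi_n=\sqrt{HN}\,(\hat p_+-\hat p_-).$$

The estimated optimal value is $G_n^+=\max\{G_n,0\}$.

The variable $\xi_n$ has variance $N/n$ and is a sum of independent centered terms bounded by $\sqrt{H/N}\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$\mathbb E\exp(|G_n|/\tau)\le\mathbb E\exp(|\xi_n|)\le2e. \tag{9}$$

As $N/H\to\infty$, $\xi_n$ converges in distribution to a centered normal with variance $N/n$, and $H(\hat p_++\hat p_-)\to1$ in probability. By Equation 9, the means of $G_n^+/\tau$ converge accordingly. Thus, uniformly in $\gamma$ and with $\xi$ standard normal,

$$\frac{\mathbb EG_N^+-\mathbb EG_{2N}^+}{\tau}=\frac{\gamma}{1+\gamma}\Big(1-\frac1{\sqrt2}\Big)\mathbb E\xi^++o(1)\ge0.038+o(1).$$

Put $\zeta=\tau/100$. For large $C_0$ we obtain

$$\mathbb EG_N^+\ge\mathbb EG_{2N}^++3\zeta,\qquad\Pr(G_N>\zeta)\ge1/3. \tag{10}$$

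The first inequality says that extra data reduce the optimizer's curse (Smith and Winkler 2006).

Take a single gamble as the start state, and replace *quit* by a self-loop with reward $\zeta/H$. This state receives $N$ samples per action under either sampling scheme. When $G_N>\zeta$, the plug-in policy plays and loses $\zeta$. This proves the bound $c\tau$ in both settings.

*The Hub problem.* Let $M=\lceil C_1\ln H\rceil$, with $C_1$ chosen below, and let $k=\lfloor(|S|-4)/(M+1)\rfloor$. If $k=0$, then $|S|\lesssim\ln H$ and the bound $c\tau$ already proves the theorem. Otherwise $k\gtrsim|S|/\ln H$. Define

$$t=\mathbb EG_{2N}^++\zeta,\qquad\rho=\min\Big\{1,\ \sqrt{\tfrac{k}{HN}},\ \tfrac1\zeta\Big\},\qquad r=\frac{\zeta\rho}{32}.$$

Then $0<t\le\tau\le H$ and $r\le1$. The MDP has a start state $x$, three shared absorbing states, and $k$ branches. Branch $i$ consists of a state $y_i$ and $M$ gambles of its own.

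- At $x$, *stay* is a self-loop with reward $t/H$.
- At $x$, *go* has reward $t/H-r$. It jumps to each $y_i$ with probability $\rho/k$ and otherwise remains at $x$.
- At $y_i$, both actions have reward $t/H$. *Back* leads to $x$, and *exit* leads to a uniformly random gamble of branch $i$.

Condition on the $N$ samples of *go*, and call a branch *reached* if its $y_i$ occurs among them. Set $n_i=N$ for reached branches and $n_i=2N$ for the others. Algorithm 1 takes $n_i$ samples per action at $y_i$ and at each of its gambles that has positive estimated probability. The estimated mean value after exiting is therefore

$$\bar G_i=\sum_{j=1}^Ma_j\,G^+_{n_i,j}.$$

Here the $a_j$ are the observed exit frequencies, and the $G_{n_i,j}$ are independent copies of $G_{n_i}$, independent of the $a_j$.

Call branch $i$ *typical* if $|\bar G_i-\mathbb EG^+_{n_i}|<\zeta$. By a Chernoff bound, $\max_ja_j\le2/M$ except with probability $Me^{-N/(3M)}$. Given the weights, Equation 9 and Bernstein's inequality for subexponential variables (Vershynin 2018, Theorem 2.8.2) bound the probability of not being typical by

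$$2\exp\Big(-c'\min\Big\{\frac{\zeta^2}{\tau^2\sum_ja_j^2},\ \frac{\zeta}{\tau\max_ja_j}\Big\}\Big),$$

where $c'>0$ is absolute. When $\max_ja_j\le2/M$, this is at most $2e^{-c''M}$. Choose $C_1$, and then $C_0$, large enough that each branch is atypical with probability at most $1/(100H)$.

Since $\rho N\ge\sqrt{C_0}$, a Chernoff bound and two applications of Markov's inequality show that the following hold together with probability at least $0.9$.

1. The number of observed jumps from $x$ lies in $[\rho N/2,\,2\rho N]$.
2. At least half of those jumps enter typical branches.
3. At most $k/H$ branches are atypical.

Assume these events, and subtract $t/H$ from every reward. Staying at $x$ forever now has value 0. Exiting at $y_i$ has true value $-\gamma t<0$ and estimated value $\gamma(\bar G_i-t)$. By Equation 10, the estimated value exceeds $\gamma\zeta$ on typical reached branches. It is negative on typical unreached branches.

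In the estimated model, consider the policy that goes at $x$, exits on typical reached branches, goes back on the others, and acts optimally in the gambles. By events 1 and 2, its value $v$ at $x$ satisfies $v\ge-r+\gamma^2\zeta\rho/4+\beta v$ for some $\beta\in[0,1)$. Hence $\tilde V(x)\ge v>0$. Every plug-in policy $\pi$ must therefore go at $x$, and must go back on every typical unreached branch.

So $\pi$ exits on at most $2\rho N+k/H$ branches. The true probability $p$ that one use of *go* enters such a branch satisfies $p\le2\rho^2N/k+\rho/H\le3/H$. In the true MDP,

$$V^\pi(x)\le-r+\big[\gamma(1-\rho)+\gamma^2(\rho-p)\big]V^\pi(x).$$

The bracket is less than 1 and at least $\gamma^2(1-p)\ge1-5/H$. Thus $V^\pi(x)\le-rH/5$, whereas $V(x)\ge0$. The loss is at least

$$\frac{rH}5=\frac1{160}\min\Big\{\zeta H,\ \zeta\sqrt{Hk/N},\ H\Big\}.$$

Choosing the worse of the Gamble and Hub problems proves the theorem. $\square$

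Had Algorithm 1 stopped after its first line, the loss on the same Hub problem would have been $O(\Delta)$ by Theorem 1. The additional samples cause the damage.

The last problem concerns planning error and needs no adaptivity.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all such $|S|$, $|A|$, $H$ and $N$, and all $\eta>0$, there is an MDP in which, with exactly $N$ samples per pair and with probability at least $0.9$, some $\eta$-plan has loss at least*

$$c\min\left\{H,\ \frac{\eta}{\ln^2H}\min\Big\{H,\ 1+\frac{H|S|}N\Big\}\right\}.$$

*Proof.* Let $J=\lceil\log_2(2H)\rceil$, $k=\max\{0,\lfloor(|S|-1)/J\rfloor-1\}$ and $\rho=\min\{1,k/(4N)\}$. Since $|S|\le J(k+2)$,

$$\min\{H,1+H|S|/N\}\lesssim J(1+H\rho). \tag{11}$$

If $H\rho<8J$, it suffices to exhibit a loss of $\min\{H,\eta\}$. One state with two self-loops, whose rewards differ by $\min\{1,\eta/H\}$, does this. So assume $H\rho\ge8J$, and let $r=\min\{1,\eta\rho/(4J)\}$.

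*The Ladder problem.* This is a variant of the standard combination lock. It has states $x_0,\dots,x_J$, and states $y_{j,i}$ for $0\le j<J$ and $1\le i\le k$. The top state $x_J$ is absorbing with reward 1, and all other rewards are $1-r$. For $j<J$, state $x_j$ jumps to each $y_{j,i}$ with probability $\rho/k$ and otherwise stays. At $y_{j,i}$, *up* leads to $x_{j+1}$ and *reset* leads to $x_0$.

Except with probability $2Je^{-\rho N/8}\le0.1$, the number of observed jumps at every level lies in $[\rho N/2,2\rho N]$. Assume this. Let $\pi$ choose *up* at those $y_{j,i}$ that were observed as successors of $x_j$, and *reset* at the others.

In the estimated model, $\pi$ reaches the top from any state in expected time at most $1+J(2/\rho+1)\le4J/\rho$. Its estimated value is thus at least $H-4rJ/\rho\ge H-\eta$ everywhere, so it is an $\eta$-plan.

At most $2\rho N\le k/2$ states at each level choose *up*. In the true MDP, each attempt from $x_0$ therefore reaches the top with probability at most $2^{-J}\le1/(2H)$. The probability of being at the top at time $j$ is at most $j/(2H)$, so the discounted time spent there is at most $H/2$. Hence $V^\pi(x_0)\le H-rH/2$.

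Always choosing *up* earns at least $H-2rJ/\rho\ge H-rH/4$. The loss is thus at least $rH/4=\min\{H/4,\ \eta H\rho/(16J)\}$, and Equation 11 completes the proof. $\square$

Now let $N^*(\epsilon)$ be the least $N$ with the following property: in every MDP of the given size and discount, and under every exploration method that takes at least $N$ samples per pair, all plug-in policies have loss at most $\epsilon$ with probability at least $3/4$.

**Corollary 1.** *For $\epsilon$ at most a sufficiently small constant times $H$, and up to logarithmic factors,*

$$N^*(\epsilon)\asymp\frac{H^3}{\epsilon^2}+\min\left\{\frac{H^2\sqrt{|S|}}{\epsilon},\ \frac{H^5}{\epsilon^2}\right\}.$$

*Proof.* A guarantee that holds for $N$ also holds for every larger $N$. Theorem 2 at $N=\lceil C_0H\rceil$ gives a loss of order $H$, so $N^*(\epsilon)>C_0H$. In this range, Theorems 1 and 2 both give the loss $\min\{H,\ H\tau,\ \tau+H^2\sqrt{|S|}/N\}$ up to logarithmic factors. Setting it equal to $\epsilon$ and solving for $N$ gives the claim. $\square$

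Table 1: Samples per state-action pair needed for the plug-in policy to be $\epsilon$-optimal, up to logarithmic factors. The fixed-count column was already known.

| Number of states | Fixed counts | Adaptive counts |
|---|---|---|
| $\lvert S\rvert\le H^2/\epsilon^2$ | $H^3/\epsilon^2$ | $H^3/\epsilon^2$ |
| $H^2/\epsilon^2\le\lvert S\rvert\le H^6/\epsilon^2$ | $H^3/\epsilon^2$ | $H^2\sqrt{\lvert S\rvert}/\epsilon$ |
| $\lvert S\rvert\ge H^6/\epsilon^2$ | $H^3/\epsilon^2$ | $H^5/\epsilon^2$ |

## Conclusion

We determined, up to logarithmic factors, the worst-case loss from planning in an estimated model when only a lower bound on the sample counts is known. The governing quantity is $H|S|/N$. While it is below one, neither adaptive exploration nor approximate planning amplifies the error. Above one, statistical error can be amplified by its square root and planning error by the quantity itself, each up to a factor of $H$.

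The lower bounds concern planners that use the empirical model of all the data. A learner that records the order of its samples can recover the fixed-count rate by keeping the first $N$ of each pair, and Corollary 1 identifies when doing so improves the worst-case guarantee. The exact logarithmic factors remain open.
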